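\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\bA{\mathbf{A}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cJ{\mathcal{J}}
\def\ball{\mathsf{B}}
\def\rank{\operatorname{rank}}
\def\range{\operatorname{range}}
\def\Leb{\operatorname{Leb}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A rank threshold for the existence of optimal policies\\ with unbounded Sobolev returns and degenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete-time Markov decision process on $\RR^d$ with a compact action set. The noise has a density, but its dimension may be smaller than $d$, and the reward may be discontinuous and unbounded. For $C^1$ models with bounded noise and Jacobians of constant rank, the largest probability that a policy can give to a ball of radius $\delta$ is shown to be of exact order $\delta^{\gamma}$, where $\gamma$ counts the pivots in the noise columns of a Jacobian matrix. Under a tail condition, optimal policies then exist for all rewards with $s$ derivatives in $L^p$, provided $sp>d-\gamma$. For subanalytic models with bounded noise, this existence result holds with a rational $\gamma$ and no rank condition. For discounted controllable linear systems with Gaussian noise and initial state, and for $1<p<\infty$, the condition ``$sp>d-\gamma$ or $\gamma=d$'' is necessary and sufficient, even for bounded rewards, if the action set has an interior point. Examples are given.
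\end{abstract}

\section{Introduction}

The aim of this paper is to find how irregular the reward of a Markov decision process can be before optimal policies cease to exist. We study systems $X_{t+1}=F_t(X_t,A_t,\xi_t)$ on $\RR^d$ with a compact action set, under the expected total reward criterion. The noise $\xi_t$ has a density, but there may be fewer shocks than state variables.

The following model shows what is at stake. Let $A_t\in[-1,1]$, let $X_1\in\RR^3$ and $\xi_t\in\RR$ be standard Gaussian, and let
\begin{equation}\label{eq-intro}
X^1_{t+1}=X^1_t+\xi_t,\qquad X^2_{t+1}=X^2_t+A_t,\qquad X^3_{t+1}=X^1_t+X^2_t+X^3_t .
\end{equation}
Each transition law is carried by a line, and different actions give disjoint lines. For $\theta\ge1$ the reward $|x|^{-\theta}$ is not even integrable along a line through the origin. We will see that the discounted problem nevertheless has a finite value and an optimal policy exactly when $\theta<2$. It has an optimal policy for every reward in the Sobolev space $H^s(\RR^3)$ exactly when $s>1/2$.

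Existence theory rests on two conditions going back to Sch\"al \cite{schal75}. Condition (W) asks for weakly continuous transitions and a reward that is semicontinuous in the state and the action. Condition (S) allows a reward that is only measurable in the state, but asks for transitions that are setwise continuous in the action. See \cite{fjn20,fk21,fkz12} for later versions and \cite{jn11} for unbounded returns. Neither condition covers the problems above. Balder \cite{balder89,balder92} weakened both, by requiring continuity only on closed sets whose complements have small probability under all policies. Dufour and Genadot \cite{dg} extended his method to rewards unbounded on both sides, by adding a uniform integrability requirement. These hypotheses are very general, but they involve a supremum over all measurable policies. The criterion given in \cite[Remark 4.1(d)]{dg} for checking them uses only the last transition, and in \eqref{eq-intro} it stops at $\theta<1$.

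To go further one has to know how much of the earlier noise a controller can cancel. We answer this question as follows.
\begin{enumerate}[(1)]
\item Write the derivatives of $X_t$ with respect to the last noise, the last action, the previous noise, the previous action, and so on, in this order. Let $\gamma_t$ be the number of noise columns that are independent of all the columns before them. For $C^1$ models with bounded noise and constant ranks (Definition \ref{def-classes}), $\sup_{\pi,y}\PP^\pi(|X_t-y|<\delta)$ is of exact order $\delta^{\gamma_t}$ (Theorem \ref{th-rank}). For subanalytic models with bounded noise no rank condition is needed: the order is a rational power $\delta^{\gamma_t}$, up to a logarithmic factor (Theorem \ref{th-tame}).
\item Put $\kappa_t=d-\gamma_t$. In both classes, and under a tail condition, optimal policies exist for rewards with $s$ derivatives in $L^p$ when $sp>\kappa_t$. At $p=1$ the number $\kappa_t$ is exact for every such model with $\gamma_t>0$, in the sense that below it the value can be infinite (Theorem \ref{th-main}).
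\item For discounted controllable linear systems, with Gaussian or similar noise and initial state and an action set with nonempty interior, we give a necessary and sufficient condition for every $s\geq0$ and $1<p<\infty$ (Theorem \ref{th-linear}). When it fails, there is a bounded reward of that regularity with no optimal policy. Conditions (S) and (W) correspond to the two extreme thresholds, $0$ and $d$.
\end{enumerate}
We prove these results for an output $\varphi(X_t)$ of the state. They therefore also identify variables in which the reward may be merely measurable.

Several of our tools have a history. Rank conditions for the existence of densities are classical for uncontrolled chains \cite{mc91}. They rely on differentiating the dynamics, which cannot be done under a measurable feedback. Bounds that are uniform over controls are due to Krylov \cite{krylov} for nondegenerate diffusions, and related bounds are assumed under the name of concentrability in approximate dynamic programming \cite{ms08}. Pivot counts in controllability matrices are standard in linear systems theory \cite{wm72}. Without control, Theorem \ref{th-tame} follows from the theory of subanalytic volumes \cite{clr00}. Our lower bound uses an entropy argument in the style of \cite{de97}. The passage from concentration to existence combines \cite{dg} with a classical trace inequality \cite{ah96} and a quasi-continuity argument as in \cite{dhp11}. The counterexamples use Simons' inequality \cite{simons72}. To our knowledge, the controlled concentration exponents and the resulting thresholds are new.

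The paper is arranged as follows. Section \ref{sec-model} describes the model. Section \ref{sec-conc} determines how much a policy can concentrate the output. Section \ref{sec-exist} contains the assumptions on the reward, the existence results and their converses. Section \ref{sec-ex} treats examples, and two technical lemmas are proved in the Appendix.

\section{Description of the control problem}\label{sec-model}

\subsection{Basic notations}

We write $\ball(y,\delta)$ for an open Euclidean ball and $\Leb$ for Lebesgue measure. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the policy, on $y$ or on $\delta$.

For $s>0$, let $G_s$ be the Bessel kernel on $\RR^\ell$, that is, the convolution kernel of $(1-\Delta)^{-s/2}$. For $1\le p<\infty$, let $\cL^{s,p}$ be the set of Borel functions $g:\RR^\ell\to\RR$ such that:
\begin{itemize}
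\item $g=G_s*f$ almost everywhere, for some $f\in L^p$;
\item $g(y)$ is the limit as $\delta\to0$ of the averages of $g$ over $\ball(y,\delta)$, whenever this limit exists and is finite.
\end{itemize}
Put $\|g\|_{s,p}=\|f\|_p$. For integer $s$ and $p>1$ this is the Sobolev space $W^{s,p}$, and $\cL^{s,2}=H^s$. The second requirement selects the usual precise representative. It is needed because the laws of the state can be singular. By $\cL^{0,p}$ we mean the set of all Borel functions in $L^p$, with the $L^p$ norm. The following standard facts are justified in the Appendix.

\begin{lemma}\label{lem-bessel}
\begin{enumerate}[(a)]
\item If $0<\sigma<s$, then for $y\neq0$,
\[
G_s(y)\le C\sum_{j\ge0}2^{j(\ell-\sigma)}\mathbf 1_{\{|y|<2^{-j}\}}+Ce^{-|y|/2}.
\]
\item If $s>0$ and $g\in\cL^{s,p}$, then $g(y)=G_s*f(y)$ at every $y$ where $G_s*|f|(y)<\infty$.
\item Let $s\geq0$, let $j>s/2$ be an integer and let $g\in C_c^\infty(\RR^\ell)$. If $\|g\|_p\le b$ and $\|(1-\Delta)^jg\|_p\le b\epsilon^{-2j}$, then $\|g\|_{s,p}\le Cb\epsilon^{-s}$, with $C$ independent of $g$, $b$ and $\epsilon$.
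\end{enumerate}
\end{lemma}

\subsection{The control model}

The model consists of:
\begin{enumerate}[(a)]
\item a nonempty compact action set $\bA\subset\RR^m$;
\item independent random vectors $\xi_t\in\RR^{k_t}$, $t\ge0$;
\item continuous maps $F_0:\RR^{k_0}\to\RR^d$ and $F_t:\RR^d\times\RR^m\times\RR^{k_t}\to\RR^d$, which define the states by
\[
X_1=F_0(\xi_0),\qquad X_{t+1}=F_t(X_t,A_t,\xi_t)\quad(t\ge1);
\]
\item a continuous map $\varphi:\RR^d\to\RR^\ell$, which defines the output $Y_t=\varphi(X_t)$;
\item Borel rewards $r_t(H_t,A_t)$ with values in $[-\infty,\infty)$, where $H_t=(X_1,A_1,\dots,X_t)$.
\end{enumerate}
The main case is $\varphi(x)=x$ and $\ell=d$. A deterministic initial state corresponds to $k_0=0$.

A policy $\pi$ is a sequence of Borel stochastic kernels giving the law of $A_t$ given $H_t$. Its strategic measure $\PP^\pi$ is the law of $(X_t,A_t)_{t\ge1}$. The set $\mathcal S$ of strategic measures carries the weak topology.

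It is convenient to let the controller see the noise. An \emph{input policy} draws $A_t$ from a Borel kernel given $(\xi_0,A_1,\xi_1,\dots,A_{t-1},\xi_{t-1})$. Every policy is an input policy. Conversely, under an input policy $\xi_t$ is independent of $(H_t,A_t)$. So the conditional laws of $A_t$ given $H_t$ form a policy that gives $(X_t,A_t)_{t\geq1}$ the same law. We use the two notions interchangeably.

The laws of $(\xi_0,A_1,\xi_1,\dots)$ under input policies are those under which each $\xi_t$ has its prescribed law and is independent of the earlier coordinates. They form a tight and closed set. The trajectory depends continuously on the inputs, so $\mathcal S$ is compact. This is a special case of \cite{schal75}.

\paragraph{Statement of the control problem.}
A policy is \emph{optimal} if it maximizes
\[
\cJ(\pi)=\sum_{t\ge1}\EE^\pi[r_t^+(H_t,A_t)]-\sum_{t\ge1}\EE^\pi[r_t^-(H_t,A_t)].
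\]
The first sum is finite in all our existence results.

\section{Concentration of the output under an arbitrary policy}\label{sec-conc}

Fix $t\ge1$. This section is about the concentration function
\[
\cC_t(\delta)=\sup_\pi\ \sup_{y\in\RR^\ell}\ \PP^\pi\big(|Y_t-y|<\delta\big).
\]
List the inputs that precede $Y_t$ in chronological order:
\[
w=(w_0,w_1,\dots,w_J)=(\xi_0,a_1,\xi_1,\dots,a_{t-1},\xi_{t-1}),\qquad J=2t-2 .
\]
Even blocks are noises and odd blocks are actions. We write $w_{<i}=(w_0,\dots,w_{i-1})$, and use $w_{\le i}$, $w_{\ge i}$, $w_{>i}$ in the same way, also for product sets. There is a continuous map $\Phi_t$ with $Y_t=\Phi_t(w)$. If it is differentiable, put
\[
\rho_i(w)=\rank\frac{\partial\Phi_t}{\partial w_{\ge i}}(w)\quad(0\le i\le J),\qquad \rho_{J+1}=0 .
\]
When these ranks are constant, we define
\begin{equation}\label{eq-gamma}
\gamma_t=\sum_{i\text{ even}}(\rho_i-\rho_{i+1}).
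\end{equation}
This is the pivot count of the Introduction. If $\rho_0=\ell$, then $\ell-\gamma_t$ is the same sum over odd $i$, that is, the number of pivots in the action columns.

\begin{definition}\label{def-classes}
The model has \emph{bounded noise} if each $\xi_j$ has a density that vanishes outside a compact set $\Xi_j$ with nonempty interior, and lies between two positive constants on $\Xi_j$. We then put $W_t=\Xi_0\times\bA\times\Xi_1\times\dots\times\bA\times\Xi_{t-1}$. A model with bounded noise
\begin{enumerate}[(a)]
\item has \emph{constant rank} if $\bA$ has nonempty interior, the maps $F_j$ and $\varphi$ are $C^1$, and for every $t$ each $\rho_i$ is constant on a neighbourhood of $W_t$;
\item is \emph{tame} if $\bA$, the sets $\Xi_j$ and the graphs of the maps $\Phi_t$ over $W_t$ are subanalytic.
\end{enumerate}
\end{definition}

For instance, a model with bounded noise is tame if $\bA$ and the $\Xi_j$ are semialgebraic, and each of the maps $F_j$, $\varphi$ is real-analytic or semialgebraic. The next lemma follows from the constant rank theorem and is proved in the Appendix.

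\begin{lemma}\label{lem-local}
Suppose that $\Phi_t$ is $C^1$ and that the ranks $\rho_i$ are constant near $w^*$. For every sufficiently small open box $U=U_0\times\dots\times U_J$ containing $w^*$ there is $C$ such that, for all $0\le i\le J$, $u\in U_{<i}$, $y\in\RR^\ell$ and $\delta\in(0,1]$:
\begin{enumerate}[(a)]
\item $\Leb\{z\in U_{\ge i}:|\Phi_t(u,z)-y|<\delta\}\le C\delta^{\rho_i}$;
\item $\Phi_t(u,U_{\ge i})$ can be covered by $C\delta^{-\rho_i}$ balls of radius $\delta$;
\item $\Leb\{v\in U_i:|\Phi_t(u,v,z)-y|<\delta\text{ for some }z\in U_{>i}\}\le C\delta^{\rho_i-\rho_{i+1}}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th-rank}
If the model has constant rank, then for every $t$ there are $c$ and $C$ such that
\[
c\,\delta^{\gamma_t}\le\cC_t(\delta)\le C\delta^{\gamma_t}\qquad(0<\delta\le1),
\]
where $\gamma_t$ is given by \eqref{eq-gamma}. In particular, $Y_t$ has a density bounded uniformly over all policies if and only if $\gamma_t=\ell$.
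\end{theorem}
\textbf{Proof:} \emph{Upper bound.} The idea is that the target must remain within reach after each shock. Cover $W_t$ by finitely many boxes from Lemma \ref{lem-local}, and let $U$ be one of them. Fix $y$ and $\delta$. Let $O_i$ be the projection of the open set $\{w\in U:|\Phi_t(w)-y|<\delta\}$ on the coordinates $w_{\le i}$. It is open, and
\[
\{w\in U,\ |Y_t-y|<\delta\}\subset\bigcap_{i\text{ even}}\{w_{\le i}\in O_i\}.
\]
Let $i$ be even. Under any policy, $w_i$ is independent of $w_{<i}$ and has a bounded density. By Lemma \ref{lem-local}(c),
\[
\PP^\pi(w_{\le i}\in O_i\mid w_{<i})\le C\delta^{\rho_i-\rho_{i+1}} .
\]
Successive conditioning bounds the probability of the intersection by $C\delta^{\gamma_t}$. It remains to sum over the boxes.

\emph{Lower bound.} Take a box $U\subset W_t$ as in Lemma \ref{lem-local}. Let $\mu_i$ be the uniform law on $U_i$, and $\mu=\mu_0\otimes\dots\otimes\mu_J$. Partition $\RR^\ell$ into cubes of side $\delta/\sqrt\ell$, each of which lies in a ball of radius $\delta$. For a cube $Q$ and $w\in U$, put
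\[
p_i(w,Q)=\int\mathbf 1_Q\big(\Phi_t(w_{<i},z)\big)\,\mu_{\ge i}(dz)\qquad(0\le i\le J+1).
\]
Thus $p_0=p_0(Q)=\mu(\Phi_t\in Q)$ and $p_{J+1}=\mathbf 1_Q(\Phi_t(w))$. For $\mu$-almost every $w$ with $\Phi_t(w)\in Q$, all the $p_i(w,Q)$ are positive.

For each $Q$ with $p_0(Q)>0$ define an input policy $\pi_Q$. At an odd index $i$, if $w_{<i}\in U_{<i}$ and $p_i>0$, it draws $w_i$ with density $p_{i+1}/p_i$ with respect to $\mu_i$. Otherwise it plays a fixed action. For even $i$ the law of $w_i$ is at least $c\mu_i$. On $\{\Phi_t\in Q\}$ the product of all the ratios $p_{i+1}/p_i$ is $1/p_0(Q)$. Hence
\[
\PP^{\pi_Q}(Y_t\in Q)\ge c\int_{\{\Phi_t\in Q\}}\prod_{i\text{ odd}}\frac{p_{i+1}}{p_i}\,d\mu
=\frac{c}{p_0(Q)}\int_{\{\Phi_t\in Q\}}\prod_{i\text{ even}}\frac{p_i}{p_{i+1}}\,d\mu .
\]
Let $Q(w)$ be the cube containing $\Phi_t(w)$, and put $e_i=-\int\log p_i(w,Q(w))\,\mu(dw)$. Multiply the last display by $p_0(Q)$, sum over $Q$ and apply Jensen's inequality. This gives
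\[
\cC_t(\delta)\ge c\int\prod_{i\text{ even}}\frac{p_i(w,Q(w))}{p_{i+1}(w,Q(w))}\,\mu(dw)\ge c\exp\Big(\sum_{i\text{ even}}(e_{i+1}-e_i)\Big).
\]
Now $e_i$ is the $\mu$-average of the Shannon entropy of the probability vector $p_i(w,\cdot)$, and $e_{J+1}=0$. For $i\le J$, the entries of this vector are at most $C\delta^{\rho_i}$ by Lemma \ref{lem-local}(a). At most $C\delta^{-\rho_i}$ of them are nonzero, by Lemma \ref{lem-local}(b). Therefore $|e_i-\rho_i\log(1/\delta)|\le C$, and the lower bound follows.
\hfill$\Box$

\bigskip
When the ranks vary, a controller may steer towards the points where they drop. The exponent can then be fractional, as in Section \ref{ex-frac}. It still exists for every tame model.

\begin{theorem}\label{th-tame}
Suppose that the model is tame, and let $K=k_0+\dots+k_{t-1}$. There are a rational number $\gamma_t\in[0,\ell]$ and constants $c$, $C$ such that
\[
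c\,\delta^{\gamma_t}\le\cC_t(\delta)\le C\delta^{\gamma_t}\log^K(1/\delta)\qquad(0<\delta\le1/2).
\]
If $\bA$, the $\Xi_j$, the $F_j$ and $\varphi$ are given by semialgebraic formulas with rational coefficients, then $\gamma_t$ can be computed by an algorithm.
\end{theorem}
\textbf{Proof:} Call a set or a function \emph{definable} if it is globally subanalytic. Compact subanalytic sets are definable. We use the following facts \cite{vdm96}.
\begin{itemize}
\item Definability is preserved by first-order constructions, and definable functions are Borel.
\item A definable family of nonempty sets has a definable selector.
\item In a definable family of subsets of $\RR$, the number of connected components is bounded.
\item As $\delta\downarrow0$, a nonnegative definable function of $\delta$ is either eventually zero or equivalent to $b\delta^\gamma$, with $b>0$ and $\gamma$ rational.
\end{itemize}

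After an affine change of variables, $\Xi_j\subset[0,1]^{k_j}$. Consider the reference model in which the $K$ scalar noise coordinates are independent and uniform on $[0,1]$. For a given input policy, an event contained in $\{w\in W_t\}$ has comparable probabilities in the two models, with constants that do not depend on the policy. So we work in the reference model.

List the scalar noise coordinates and the action blocks chronologically as $v_1,\dots,v_\nu$. We define functions $u_j(y,\delta,v_1,\dots,v_j)$ with values in $[0,1]$ by backward induction. Let $u_\nu$ be the indicator of $\{w\in W_t,\ |\Phi_t(w)-y|<\delta\}$, and put
\[
u_{j-1}=\begin{cases}
\displaystyle\sup_{v_j\in\bA}u_j&\text{if $v_j$ is an action},\\[2mm]
\displaystyle\sup_I\Big(\Leb(I)\inf_{v_j\in I}u_j\Big)&\text{if $v_j$ is a noise},
\end{cases}
\]
where $I$ runs over the nonempty subintervals of $[0,1]$. This is the dynamic programming recursion with each integral replaced by the area of the largest rectangle under the graph. Unlike integration, that operation preserves definability. So every $u_j$ is definable, and so is $u(\delta)=\sup_yu_0(y,\delta)$.

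Let $v_j$ be a noise. The sets $\{v_j\in[0,1]:u_j>\lambda\}$ have at most $n_0$ components, where $n_0\geq1$ does not depend on $\lambda$ or on the other variables. Each component has length at most $u_{j-1}/\lambda$. Integration in $\lambda$ gives, for every $\eta\in(0,1)$,
\begin{equation}\label{eq-rect}
u_{j-1}\le\int_0^1u_j\,dv_j\le\eta+n_0\log(1/\eta)\,u_{j-1}.
\end{equation}
At an action step we always have $u_j\le u_{j-1}$, and a definable choice of the action gives $u_j\ge u_{j-1}/2$. Take $\eta=\delta^{\ell+1}$ and apply these inequalities step by step to the expectation of $u_\nu$. We obtain
\[
c\,u(\delta)\le\cC_t(\delta)\le C\log^K(1/\delta)\,\big(u(\delta)+\delta^{\ell+1}\big).
\]
Since $Y_t$ lies in a fixed bounded set, $\cC_t(\delta)\ge c\delta^\ell$. Hence $u$ is not eventually zero, and $u(\delta)\sim b\delta^{\gamma_t}$ with $\gamma_t$ rational and $0\le\gamma_t\le\ell$. The stated bounds follow.

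In the semialgebraic case, for each rational $\gamma$ the statement ``$u(\delta)\delta^{-\gamma}$ has a positive finite limit at $0$'' is a first-order sentence about the real field. By Tarski's theorem it can be decided. It suffices to test the rationals one after another.
\hfill$\Box$

\bigskip
For affine maps we need two complements. The upper bound extends to unbounded noise, and the controller can put a fixed amount of mass on a $\gamma_t$-dimensional plane. Call $w^*$ an \emph{inner point} if its action blocks are interior to $\bA$ and each noise has a density bounded below near the corresponding block of $w^*$.

\begin{proposition}\label{prop-affine}
Let $\Phi(w)=y^*+\sum_iD_i(w_i-w_i^*)$ be an affine map, and let $\rho_i$ and $\gamma_t$ be computed from $\Phi$.
\begin{enumerate}[(a)]
\item Suppose that $\Phi_t=\Phi$ and that each $\xi_j$ has a density at most $C(1+|x|)^{-k_j-1}$. Then $\cC_t(\delta)\le C\delta^{\gamma_t}$. The constant depends only on the matrices $D_i$ and the noise laws of the blocks with $\rho_{i+1}<\ell$.
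\item Suppose that $\Phi_t=\Phi$ near $w^*$, that $w^*$ is an inner point and that $\rho_0=\ell$. Then there are a splitting $\RR^\ell=E\oplus Z$ with $\dim E=\gamma_t$ and a constant $c>0$ such that, for every small enough $z\in Z$, some policy satisfies
\[
\PP^\pi\big(Y_t\in y^*+z+E,\ |Y_t-y^*|\le1\big)\ge c .
\]
\end{enumerate}
\end{proposition}
\textbf{Proof:} We may assume that $w^*=0$ and $y^*=0$. Let $V_i=\sum_{j\ge i}\range D_j$, so that $\dim V_i=\rho_i$.

(a) Let $i$ be even, and let $T_i$ be the orthogonal projection on $V_{i+1}^\perp$. If $|Y_t-y|<\delta$, then $|T_i(\sum_{j\le i}D_jw_j-y)|<\delta$. The map $T_iD_i$ has rank $\rho_i-\rho_{i+1}$. Given $w_{<i}$, the last inequality confines the orthogonal projection of $w_i$ on $(\ker T_iD_i)^\perp$ to a set of diameter $C\delta$. This projection has a bounded density, by the decay assumption. So the conditional probability is at most $C\delta^{\rho_i-\rho_{i+1}}$. We multiply these bounds over the even $i$ with $\rho_i>\rho_{i+1}$.

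(b) Choose subspaces $E_i\subset\range D_i$ with $V_i=E_i\oplus V_{i+1}$. Then $\RR^\ell=\bigoplus_iE_i$. The associated projections $P_i$ satisfy $P_iD_j=0$ for $j>i$. Let $E$ and $Z$ be the sums of the $E_i$ over even and odd $i$ respectively. For odd $i$, choose a linear map $S_i:E_i\to\RR^m$ such that $D_iS_i$ is the identity of $E_i$. Play
\[
w_i=S_iP_i\Big(z-\sum_{j<i}D_jw_j\Big)
\]
if this point is in $\bA$, and play $0$ otherwise.

There is $\eta>0$ such that, if $|z|\le\eta$ and all noise blocks have norm at most $\eta$, then the formula is used at every step, $\Phi_t(w)=\Phi(w)$, and $|Y_t|\le1$. In that case $P_iY_t=P_iz$ for every odd $i$, so $Y_t\in z+E$. The event that all noise blocks have norm at most $\eta$ has a positive probability that does not depend on $z$.
\hfill$\Box$

\section{Existence of optimal policies and sharpness of the threshold}\label{sec-exist}

We first state and discuss the assumptions on the reward. Three propositions then lead to the main theorems.

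\medskip\noindent\textbf{Assumption A.} For every $t$,
\[
r_t(H_t,A_t)=R_t\big(H_t,A_t,g_t(Y_t)\big),
\]
where $g_t:\RR^\ell\to\RR$ is Borel, $R_t$ is upper semicontinuous with values in $[-\infty,\infty)$, and $R_t(h,a,z)\le b_t(1+|z|)$ for a constant $b_t$.

\medskip\noindent\textbf{Assumption B.} $\displaystyle\lim_{n\to\infty}\sup_\pi\sum_{t\ge n}\EE^\pi[r_t^+(H_t,A_t)]=0$.

\begin{remark}\rm Discussion of the assumptions.
\begin{enumerate}[(a)]
\item The irregular part of the reward is $g_t$. The basic case of Assumption A is $g_t(Y_t)$ minus a nonnegative lower semicontinuous cost. Since $R_t$ may equal $-\infty$, closed constraints on $(H_t,A_t,g_t(Y_t))$ are allowed.
\item Assumption B is a strong form of Sch\"al's Condition (C), which is the tail hypothesis of \cite{dg}. It holds for a finite horizon, and for discounted rewards that are bounded above. In Theorem \ref{th-linear} it is proved rather than assumed.
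\end{enumerate}
\end{remark}

Put $\|g\|_{(t)}=\sup_\pi\EE^\pi|g(Y_t)|$. Call $g$ \emph{admissible at time $t$} if it is a limit of bounded continuous functions for this seminorm. We use the following result of Dufour and Genadot.

\begin{lemma}[{\cite[Corollary 3.3]{dg}}]\label{lem-dg}
Let $\mathcal P$ be a set of probability measures on a metric space, and let $u$ be a Borel function with values in $[-\infty,\infty)$. Suppose that for each $\epsilon>0$ there is a closed set $\Gamma$ such that $u|_\Gamma$ is upper semicontinuous and bounded above, and $\sup_{P\in\mathcal P}\int_{\Gamma^c}(u^+\vee1)\,dP<\epsilon$. Then $P\mapsto\int u\,dP$ is upper semicontinuous and bounded above on $\mathcal P$.
\end{lemma}

\begin{proposition}\label{prop-exist}
Suppose that Assumptions A and B hold and that each $g_t$ is admissible at time $t$. Then $\sup_\pi\cJ(\pi)<\infty$ and an optimal policy exists.
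\end{proposition}
\textbf{Proof:} Fix $t$. Choose bounded continuous functions $g^n$ with $\|g^n-g_t\|_{(t)}\le4^{-n}$, and put $\Lambda=\sum_n2^n|g^{n+1}-g^n|$. This function is lower semicontinuous, and $\|\Lambda\|_{(t)}<\infty$. Let $\bar g=\lim g^n$ on $\{\Lambda<\infty\}$ and $\bar g=0$ elsewhere. Then $|\bar g-g^n|\le2^{-n}\Lambda$, and $\bar g(Y_t)=g_t(Y_t)$ almost surely under every policy.

On the closed set $\{\Lambda\le\lambda\}$ the function $\bar g$ is continuous and bounded. Moreover, for every $n$,
\[
\sup_\pi\EE^\pi\big[(1+|\bar g(Y_t)|)\mathbf 1_{\{\Lambda(Y_t)>\lambda\}}\big]\le\Big(\frac{1+\sup|g^n|}{\lambda}+2^{-n}\Big)\|\Lambda\|_{(t)} .
\]
So the left side tends to $0$ as $\lambda\to\infty$. Lemma \ref{lem-dg} applies to $R_t(H_t,A_t,\bar g(Y_t))$ with $\Gamma=\{\Lambda(Y_t)\le\lambda\}$. It shows that $\EE^\pi[r_t]$ is upper semicontinuous on $\mathcal S$. Also $\sup_\pi\EE^\pi[r_t^+]<\infty$, because $\|g_t\|_{(t)}<\infty$.

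Let $\epsilon_n$ be the supremum in Assumption B. Then $\cJ(\pi)=\inf_n\big(\sum_{t<n}\EE^\pi[r_t]+\epsilon_n\big)$. Hence $\cJ$ is upper semicontinuous and bounded above on the compact set $\mathcal S$.
\hfill$\Box$

\begin{proposition}\label{prop-trace}
Suppose that $\cC_t(\delta)\le C_0\delta^\gamma$ for $0<\delta\le1$, where $\gamma\le\ell$. Let $s\geq0$ and $1\le p<\infty$, and assume that $sp>\ell-\gamma$ or $\gamma=\ell$. Then every $g\in\cL^{s,p}$ is admissible at time $t$, and
\[
\|g\|_{(t)}\le C\|g\|_{s,p},
\]
where $C$ depends only on $C_0,\gamma,\ell,s,p$. If $\gamma=\ell$, every bounded Borel function is also admissible.
\end{proposition}
\textbf{Proof:} Let $\mu$ be the law of $Y_t$ under some policy, and let $p'$ be the exponent conjugate to $p$. Suppose first that $sp>\ell-\gamma$. The function $x\mapsto\mu(\ball(x,\delta))$ is at most $C_0\delta^\gamma$, and its integral is $C\delta^\ell$. So its $L^{p'}$ norm is at most $C\delta^{\gamma/p+\ell/p'}$. Choose $\sigma$ with $(\ell-\gamma)/p<\sigma<s$. Lemma \ref{lem-bessel}(a), Fubini's theorem and H\"older's inequality give
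\[
\int G_s*|f|\,d\mu\le C\|f\|_p\Big(1+\sum_{j\ge0}2^{-j(\sigma-(\ell-\gamma)/p)}\Big)\le C\|f\|_p .
\]
By Lemma \ref{lem-bessel}(b), $g=G_s*f$ holds $\mu$-almost everywhere, which proves the inequality. Let $f_n$ be continuous with compact support and converge to $f$ in $L^p$. Then $G_s*f_n$ is bounded and continuous, and $\|g-G_s*f_n\|_{(t)}\le C\|f-f_n\|_p\to0$.

If $\gamma=\ell$, the laws $\mu$ have uniformly bounded densities. Hence $\|g\|_{(t)}\le C\|g\|_p$ for every Borel $g$, which settles the remaining case $s=0$. These laws also form a tight family. So a bounded Borel $g$ is the $\|\cdot\|_{(t)}$-limit of the functions $g\mathbf 1_{\ball(0,n)}\in L^1$.
\hfill$\Box$

\bigskip
For the converse we use Simons' inequality \cite{simons72}. Let $(\Theta_n)$ be a uniformly bounded sequence of real functions on a set. Suppose that $\sum_n\lambda_n\Theta_n$ attains its supremum whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then
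\begin{equation}\label{eq-simons}
\sup\big(\limsup_n\Theta_n\big)\ge\inf\big\{\sup\Theta:\ \Theta\text{ is a finite convex combination of the }\Theta_n\big\}.
\end{equation}

\begin{proposition}\label{prop-none}
Suppose that the hypotheses of Proposition \ref{prop-affine}(b) hold and that $\kappa=\ell-\gamma_t\ge1$. Let $1<p<\infty$ and $0\le s\le\kappa/p$. Let $(\beta_j)$ be summable nonnegative weights with $\beta_t>0$. Then there is $g\in\cL^{s,p}$ with $0\le g\le1$ such that $\sum_j\beta_j\EE^\pi[g(Y_j)]$ does not attain its supremum over policies. The function $g$ is $C^\infty$ outside one affine subspace of codimension $\kappa$, and every point of $\RR^\ell$ is a Lebesgue point of $g$.
\end{proposition}
\textbf{Proof:} Take $E$ and $Z$ from Proposition \ref{prop-affine}(b), and translate so that $y^*=0$. Fix a small nonzero $z\in Z$. For each $n\ge1$, some policy puts $Y_t$ with probability at least $c$ in
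\[
\Gamma_n=(2^{-n}z+E)\cap\{|y|\le1\}.
\]
Let $\epsilon_n=4^{-n}\operatorname{dist}(z,E)/10$. The closed $\epsilon_n$-neighbourhoods of the planes $2^{-n}z+E$ are pairwise disjoint, and they do not meet $E$.

\emph{Step 1: bumps of small norm.} Write $y=(y',y'')\in E^\perp\times E$, where $\dim E^\perp=\kappa$. Take smooth compactly supported functions $\psi$ on $E^\perp$ and $\chi$ on $E$ with values in $[0,1]$. We require that $\psi(0)=1$, that $\psi$ vanish outside the unit ball, and that $\chi=1$ on the unit ball. The function
\[
g_{n,\epsilon}(y)=\psi\big((y'-2^{-n}z')/\epsilon\big)\,\chi(y'')
\]
equals $1$ on $\Gamma_n$. By Lemma \ref{lem-bessel}(c), $\|g_{n,\epsilon}\|_{s,p}\le C\epsilon^{\kappa/p-s}\le C$ for $\epsilon\leq1$. As $\epsilon\to0$, $g_{n,\epsilon}\to0$ in $L^p$. So $(1-\Delta)^{s/2}g_{n,\epsilon}$ tends to $0$ as a tempered distribution and, being bounded in $L^p$, also weakly in $L^p$. By Mazur's lemma, some finite convex combination $g^n$ of the $g_{n,\epsilon}$ with $\epsilon\le\epsilon_n$ satisfies $\|g^n\|_{s,p}\le2^{-n}$. The $g^n$ are smooth, take values in $[0,1]$ and have disjoint supports, and $g^n=1$ on $\Gamma_n$.

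\emph{Step 2: sums of bumps.} Let $g=\sum_nc_ng^n$ with $c_n\in[0,1]$. Then $0\le g\le1$, $g$ is smooth outside $E$, and $g=0$ on $E$. A ball of radius $\delta$ centred on $E$ meets the support of $g^n$ only if $2^{-n}\le C\delta$, and then in a set of volume at most $C\delta^{\ell-1}\epsilon_n$. The integral of $g$ over this ball is therefore at most $C\delta^{\ell+1}$. So every point is a Lebesgue point of $g$. The series converges for $\|\cdot\|_{s,p}$, and hence $g\in\cL^{s,p}$.

\emph{Step 3: choice of the coefficients.} Put $\Theta_n(\pi)=\sum_j\beta_j\EE^\pi\big[\sum_{i\ge n}g^i(Y_j)\big]$. These functions are uniformly bounded, and they decrease to $0$ at every $\pi$. Each finite convex combination of them dominates some $\Theta_n$, and $\sup\Theta_n\ge c\beta_t$. Thus \eqref{eq-simons} fails, and some $\sum_n\lambda_n\Theta_n$ does not attain its supremum. This function is the expected reward associated with $g$ for $c_n=\lambda_1+\dots+\lambda_n$.
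\hfill$\Box$

\bigskip
We can now state the main results. The first one concerns nonlinear systems.

\begin{theorem}\label{th-main}
Suppose that the model has constant rank or is tame. Let $\gamma_t$ be the exponent of Theorem \ref{th-rank} or Theorem \ref{th-tame}, and put $\kappa_t=\ell-\gamma_t$.
\begin{enumerate}[(a)]
\item Suppose that Assumptions A and B hold, and that $g_t\in\cL^{s_t,p_t}$ with $s_tp_t>\kappa_t$ for every $t$. Then $\sup_\pi\cJ(\pi)<\infty$ and an optimal policy exists. If the model has constant rank, then at the times with $\kappa_t=0$ it is enough that $g_t$ be Borel and either bounded or in some $L^p$.
\item If $\gamma_t>0$ and $0\le s<\kappa_t$, there is a nonnegative $g\in\cL^{s,1}$, smooth outside one point, such that $\sup_\pi\EE^\pi[g(Y_t)]=\infty$.
\item Suppose that the model has constant rank, and that $\rho_0=\ell$ and $\kappa_t\ge1$ at some time $t$. Let $1<p<\infty$ and $0\le s\le\kappa_t/p$. After an arbitrarily small $C^1$ perturbation of $F_0,\dots,F_{t-1}$ and $\varphi$, there is $g\in\cL^{s,p}$ with $0\le g\le1$ such that no policy maximizes $\EE^\pi[g(Y_t)]$.
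\end{enumerate}
\end{theorem}
\textbf{Proof:} (a) By Section \ref{sec-conc}, $\cC_t(\delta)\le C\delta^\gamma$ for every $\gamma<\gamma_t$, and also for $\gamma=\gamma_t$ in the constant rank case. Apply Propositions \ref{prop-trace} and \ref{prop-exist}.

(b) The lower bounds of Section \ref{sec-conc} give points $y_n$ and policies $\pi_n$ with
\[
\PP^{\pi_n}(|Y_t-y_n|<2^{-n})\ge c\,2^{-n\gamma_t}.
\]
The $y_n$ are bounded, so they converge to some $y_\infty$ along an infinite set $I$ of indices. Take a nonnegative $\psi\in C_c^\infty(\RR^\ell)$ equal to $1$ on the unit ball, and put
\[
g(y)=\sum_{n\in I}n\,2^{n\gamma_t}\,\psi\big(2^n(y-y_n)\big)\qquad(y\ne y_\infty).
\]
The sum is locally finite outside $y_\infty$. Let $g(y_\infty)$ be the limit of the averages of $g$ if this limit exists and is finite, and $0$ otherwise. By Lemma \ref{lem-bessel}(c), the $n$-th term has $\|\cdot\|_{s,1}$ norm at most $Cn2^{-n(\kappa_t-s)}$. Hence $g\in\cL^{s,1}$. Since $\gamma_t>0$, the point $y_\infty$ has probability zero under every policy. So $\EE^{\pi_n}[g(Y_t)]\ge cn$ for $n\in I$.

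(c) Fix an interior point $w^*$ of $W_t$. Let $F$ be one of the maps $F_0,\dots,F_{t-1},\varphi$, and let $\zeta$ be the point at which $F$ is evaluated when the input is $w^*$. Let $\bar F$ be the first-order Taylor polynomial of $F$ at $\zeta$. Replace $F$ by
\[
F+\chi\big((\cdot-\zeta)/\eta\big)\,(\bar F-F),
\]
where $\chi$ is smooth, has compact support and equals $1$ near $0$. The change tends to $0$ in $C^1$ norm as $\eta\to0$. The new map $\Phi_t$ is affine near $w^*$, with the same differential at $w^*$ as before. Apply Proposition \ref{prop-none} with $\beta_t=1$ and all other weights equal to $0$.
\hfill$\Box$

\begin{remark}\rm
Suppose that each $\rho_i$ is as large as the size of its matrix allows, and that $\rho_0=\ell$ and $\kappa_t\geq1$. The ranks are then unchanged by small $C^1$ perturbations. For $1<p<\infty$, parts (a) and (c) show that $sp>\kappa_t$ is necessary and sufficient for all nearby models to have an optimal policy for every terminal reward $g(Y_t)$ with $g\in\cL^{s,p}$.

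We do not determine the threshold for $p>1$ in one fixed nonlinear model. Curvature can lower it. For example, when the action is the radius of a sphere carrying the noise, the relevant bound is Stein's spherical maximal theorem \cite{stein76}.
\end{remark}

For linear systems no perturbation is needed. Consider
\begin{equation}\label{eq-linear}
X_{t+1}=MX_t+BA_t+N\xi_t,\qquad X_1=\xi_0,\qquad Y_t=LX_t,
\end{equation}
where $L$ has rank $\ell$. Let $\kappa$ be the number of columns of the blocks $LM^jB$ in the matrix
\begin{equation}\label{eq-kalman}
\big[\,LN,\ LB,\ LMN,\ LMB,\ \dots,\ LM^{d-1}N,\ LM^{d-1}B\,\big]
\end{equation}
that are not linear combinations of the columns to their left.

\begin{theorem}\label{th-linear}
Consider the system \eqref{eq-linear} with a discount factor $\beta\in(0,1)$. Suppose that:
\begin{itemize}
\item the compact set $\bA$ has nonempty interior;
\item the columns of $M^jN$ and $M^jB$, $0\le j<d$, together span $\RR^d$;
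\item the $\xi_t$ with $t\ge1$ are identically distributed, and each $\xi_t$ with $t\ge0$ has a density that is at most $C(1+|x|)^{-k_t-1}$ and is bounded below on some open set.
\end{itemize}
For $s\ge0$ and $1<p<\infty$, the following statements are equivalent.
\begin{enumerate}[(i)]
\item $sp>\kappa$ or $\kappa=0$.
\item For every $g\in\cL^{s,p}$ and every upper semicontinuous $R$ such that $R(x,a,z)\le b(1+|z|)$ for some $b$, the rewards $r_t=\beta^tR(X_t,A_t,g(LX_t))$ admit an optimal policy.
\item For every $g\in\cL^{s,p}$ with $0\le g\le1$, the rewards $r_t=\beta^tg(LX_t)$ admit an optimal policy.
\end{enumerate}
When they hold, $\sup_\pi\cJ(\pi)<\infty$ in (ii). Moreover, the rewards $\beta^tg(LX_t)$ admit an optimal policy for every bounded Borel $g$ if and only if $\kappa=0$, that is, if and only if
\begin{equation}\label{eq-match}
\range LM^jB\subset\range\,[\,LN,LMN,\dots,LM^jN\,]\qquad(0\le j<d).
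\end{equation}
\end{theorem}
\textbf{Proof:} The map $\Phi_t$ is linear. Read from the last block to the first, its matrices are
\[
LN,\ LB,\ \dots,\ LM^{t-2}N,\ LM^{t-2}B,\ LM^{t-1}.
\]
The spanning assumption implies that $[N,B,M]$ has rank $d$. So each step of \eqref{eq-linear} is onto, and $\rho_0=\ell$ for every $t$. Hence $\ell-\gamma_t$ is the number of pivots in the action columns. The matrix \eqref{eq-kalman} has rank $\ell$, so $\ell-\gamma_t\le\kappa$, with equality for $t\ge d+1$.

For $t\ge d+1$, the blocks with $\rho_{i+1}<\ell$ are among the last $2d$ blocks. Their matrices and noise laws do not depend on $t$. Proposition \ref{prop-affine}(a) therefore gives
\begin{equation}\label{eq-unif}
\sup_{t\geq1}\cC_t(\delta)\le C\delta^{\ell-\kappa}\qquad(0<\delta\le1).
\end{equation}

Assume (i). By \eqref{eq-unif} and Proposition \ref{prop-trace}, every $g\in\cL^{s,p}$ is admissible at all times, and $\sup_t\|g\|_{(t)}<\infty$. So $\sup_\pi\EE^\pi[r_t^+]\le C\beta^t$, and Assumption B holds. Proposition \ref{prop-exist} gives (ii) and the bound on $\cJ$. Clearly (ii) implies (iii). If (i) fails, then $\kappa\ge1$ and $s\le\kappa/p$. Proposition \ref{prop-none}, with $t=d+1$ and $\beta_j=\beta^j$, shows that (iii) fails.

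If $\kappa=0$, bounded Borel functions are admissible by Proposition \ref{prop-trace}, and Proposition \ref{prop-exist} applies. If $\kappa\ge1$, the case $s=0$ gives a bounded Borel reward with no optimal policy. Finally, $\kappa=0$ means that each column of $LM^jB$ lies in the span of the earlier columns of \eqref{eq-kalman}. By induction on $j$, this is equivalent to \eqref{eq-match}.
\hfill$\Box$

\begin{remark}\rm
Let $L$ be the identity. Then $\kappa=0$ if and only if $\range B\subset\range N$, which is exactly when the transitions are setwise continuous in the action. At the other end, $\kappa=d$ if and only if $N=0$, and $sp>d$ is the condition for all functions of $\cL^{s,p}$ to be continuous. These are the cases (S) and (W).

In between, $\kappa$ can be much smaller than the codimension $d-\rank N$ of one transition. With one noise and one action, $\kappa=\lfloor d/2\rfloor$ whenever the first $d$ columns of \eqref{eq-kalman} are independent, while that codimension is $d-1$.
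\end{remark}

\section{Examples}\label{sec-ex}

We treat a linear model, a nonlinear model of constant rank and a tame model. Two of them have a reward with a pole $|y|^{-\theta}$, $\theta>0$, which we set equal to $0$ at the origin.

Let $\chi\in C_c^\infty(\RR^\ell)$ be equal to $1$ near $0$, and put $\psi(y)=(\chi(y)-\chi(2y))|y|^{-\theta}$. Then $\chi(y)|y|^{-\theta}=\sum_{j\ge0}2^{j\theta}\psi(2^jy)$. Lemma \ref{lem-bessel}(c) gives
\begin{equation}\label{eq-pole}
\chi(y)|y|^{-\theta}\in\cL^{s,p}\qquad\text{if }\ s<\ell/p-\theta .
\end{equation}
The remainder $(1-\chi(y))|y|^{-\theta}$ is bounded and continuous, so it can be absorbed in $R_t$.

\subsection{The linear model of the Introduction}

In \eqref{eq-intro}, the first three columns of \eqref{eq-kalman} are $(1,0,0)$, $(0,1,0)$ and $(1,0,1)$. Only the second is an action column, so $\kappa=1$. By Theorem \ref{th-linear}, every reward in $H^s(\RR^3)$ has an optimal policy if and only if $s>1/2$.

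Let $\theta<2$. For $p$ close to $1$ there is $s$ with $1/p<s<3/p-\theta$. By \eqref{eq-pole}, the reward $|x|^{-\theta}$ has a finite value and an optimal policy. Now let $\theta\ge2$, and play $A_1=-X_1^2$ when $|X_1^2|\le1$. Given such a value of the coordinate $X_1^2$, the state $X_2$ is a nondegenerate Gaussian vector in the plane $\{x^2=0\}$. So the value is infinite.

For the output $Lx=(x^1,x^3)$, the first three columns become $(1,0)$, $(0,0)$ and $(1,1)$, and $\kappa=0$. Every bounded Borel function of $(x^1,x^3)$ therefore has an optimal policy. This is so although the action influences $x^3$ and the equation for $x^3$ contains no noise term.

\subsection{A vehicle with random speed}

A vehicle has position $P_t\in\RR^2$ and heading $\alpha_t\in\RR$. With $e(\alpha)=(\cos\alpha,\sin\alpha)$, let
\[
P_{t+1}=P_t+\xi_t\,e(\alpha_t),\qquad\alpha_{t+1}=\alpha_t+A_t,\qquad Y_t=P_t .
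\]
Here $\xi_t$ is uniform on $[1,2]$, the initial state is uniform on a cube, and $\bA$ is a nondegenerate compact interval in $(0,\pi)$. Different actions give mutually singular transition laws.

For $t\ge3$, the derivatives of $P_t$ with respect to $\xi_{t-1}$, $a_{t-1}$ and $\xi_{t-2}$ are $e(\alpha_{t-1})$, $0$ and $e(\alpha_{t-2})$. The first and the third are independent, because $a_{t-2}\in(0,\pi)$. The ranks, read backwards, are $1,1,2,2,\dots$. For $t\le2$ the initial state supplies the missing rank. So the model has constant rank, and $\kappa_t=0$ for all $t$. By Theorem \ref{th-main}(a), every discounted bounded Borel reward of the position, minus a continuous steering cost, admits an optimal policy.

Suppose instead that steering acts at once, so that $P_{t+1}=P_t+\xi_te(\alpha_t+A_t)$. The ranks become $1,2,2,\dots$, and $\kappa_t=1$ for $t\ge2$. A terminal reward in $\cL^{s,1}$ now has a finite value and an optimal policy if $s>1$. It can have an infinite value if $s<1$.

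\subsection{A fractional threshold}\label{ex-frac}

Let $q>1$ be rational, let $\bA=[-1,1]$, and let $X_1$ and $\xi_1$ be uniform on $[-1,1]$. Consider the tame model
\[
Y_2=X_2=X_1+A_1+|A_1|^q\xi_1 .
\]
The law of $X_2$ is absolutely continuous under every policy, and yet $\gamma_2=1/q$. Indeed, the action $A_1=-X_1$ gives $\PP(|X_2|<\delta)\ge\delta^{1/q}$. Conversely, if $|X_1-y|\ge2\delta$, then $\ball(y,\delta)$ can be reached only when $|A_1|\ge|X_1-y|/4$. The conditional probability of reaching it is then at most $\min(1,4^q\delta|X_1-y|^{-q})$. Integration over $X_1$ gives $\cC_2(\delta)\le C\delta^{1/q}$.

Take the terminal reward $|X_2|^{-1/2}$, which has the same pole as the reward in the first example of \cite{dg}. If $q<2$, there is $s$ with $1-1/q<s<1/2$. By \eqref{eq-pole} and Theorem \ref{th-main}(a), the value is finite and an optimal policy exists. If $q\ge2$, the action $A_1=-X_1$ has an infinite expected reward.

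\appendix
\section{Appendix: proofs of the technical lemmas}

\textbf{Proof of Lemma \ref{lem-bessel}:} We use the classical properties of $G_s$ \cite[Chapter 1]{ah96}. It is positive, integrable, and continuous outside $0$. Near $0$ it is comparable to $|y|^{s-\ell}$, to $\log(1/|y|)$ or to $1$, according as $s<\ell$, $s=\ell$ or $s>\ell$. At infinity it is comparable to $|y|^{(s-\ell-1)/2}e^{-|y|}$. This gives (a).

The same estimates show that the average of $G_s$ over $\ball(x,\delta)$ is at most $CG_s(x)$, for $x\ne0$ and $\delta\le1$. Suppose that $G_s*|f|(y)<\infty$. By dominated convergence, the averages of $G_s*f$ over $\ball(y,\delta)$ tend to $G_s*f(y)$. This gives (b).

Part (c) is trivial for $s=0$. For $s>0$ put $T=1-\Delta$. Then
\[
T^{s/2}g=\frac1{\Gamma(j-s/2)}\int_0^\infty\tau^{j-s/2-1}\,T^je^{-\tau T}g\,d\tau .
\]
The heat kernel bounds give $\|T^je^{-\tau T}g\|_p\le\min(b\epsilon^{-2j},Cb\tau^{-j})$. It remains to split the integral at $\tau=\epsilon^2$.
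\hfill$\Box$

\bigskip\noindent
\textbf{Proof of Lemma \ref{lem-local}:} Each of the three properties passes to smaller boxes. So it suffices to prove each of them, for each $i$, on some neighbourhood of $w^*$.

We begin with an observation. Let $f(\theta,v)$ be a $C^1$ map such that $\partial_vf$ has rank $q$ at some point. Choose $q$ coordinates $v'$ of $v=(v',v'')$ for which $\partial_{v'}f$ is injective there. On a small box around this point,
\[
|f(\theta,v',v'')-f(\theta,\tilde v',v'')|\ge c\,|v'-\tilde v'| .
\]
By Fubini's theorem, on this box and uniformly in $\theta$ and $y$,
\begin{equation}\label{eq-sub}
\Leb\{v:|f(\theta,v)-y|<\delta\}\le C\delta^q .
\end{equation}
This proves (a).

Next write $w=(u,z)$ with $z=w_{\ge i}$. Split $\Phi_t=(\Phi',\Phi'')$ and $z=(z',z'')$, where $\Phi'$ and $z'$ have $\rho_i$ components and $\partial_{z'}\Phi'(w^*)$ is invertible. Then $(u,\Phi',z'')$ is a system of $C^1$ coordinates near $w^*$. In these coordinates $\partial_{z''}\Phi''=0$, because the rank in $z$ is exactly $\rho_i$. Hence, near $w^*$,
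\begin{equation}\label{eq-graph}
\Phi''(u,z)=\Psi\big(u,\Phi'(u,z)\big),
\end{equation}
where $\Psi$ is $C^1$ and Lipschitz on a box. So $\Phi_t(u,U_{\ge i})$ lies in a Lipschitz graph over a bounded subset of $\RR^{\rho_i}$, with constants independent of $u$. This proves (b).

For (c), write $w=(u,v,z)$ with $v=w_i$, and apply \eqref{eq-graph} at the index $i+1$:
\[
\Phi''(u,v,z)=\Psi\big(u,v,\Phi'(u,v,z)\big).
\]
When $i=J$, this holds with $\Phi'$ empty and $\Psi=\Phi_t$. In the coordinates $(u,v,\Phi',z'')$ we see that $\rho_i=\rho_{i+1}+\rank\partial_v\Psi$. Suppose that the set in (c) is not empty. After replacing $\delta$ by $2\delta$, we may assume that $y=(y',y'')$ belongs to $\Phi_t(U)$. Then $y'$ is close to $\Phi'(w^*)$, and every $v$ in the set satisfies $|\Psi(u,v,y')-y''|<C\delta$. Now (c) follows from \eqref{eq-sub} with $\theta=(u,y')$ and $q=\rho_i-\rho_{i+1}$.
\hfill$\Box$

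\begin{thebibliography}{99}
\bibitem{ah96} D.~R. Adams and L.~I. Hedberg. \emph{Function Spaces and Potential Theory}. Springer, 1996.
\bibitem{balder89} E.~J. Balder. On compactness of the space of policies in stochastic dynamic programming. \emph{Stochastic Process. Appl.}, 32:141--150, 1989.
\bibitem{balder92} E.~J. Balder. Existence without explicit compactness in stochastic dynamic programming. \emph{Math. Oper. Res.}, 17:572--580, 1992.
\bibitem{clr00} G.~Comte, J.-M. Lion and J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. \emph{Illinois J. Math.}, 44:884--888, 2000.
\bibitem{dhp11} L.~Denis, M.~Hu and S.~Peng. Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths. \emph{Potential Anal.}, 34:139--161, 2011.
\bibitem{vdm96} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
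\bibitem{dg} F.~Dufour and A.~Genadot. On the expected total reward with unbounded returns for Markov decision processes. arXiv preprint, December 2017; \emph{Appl. Math. Optim.}, 82:433--450, 2020. Numbering refers to the arXiv version.
\bibitem{de97} P.~Dupuis and R.~S. Ellis. \emph{A Weak Convergence Approach to the Theory of Large Deviations}. Wiley, 1997.
\bibitem{fjn20} E.~A. Feinberg, A.~Ja\'skiewicz and A.~S. Nowak. Constrained discounted Markov decision processes with Borel state spaces. \emph{Automatica}, 111, 2020. arXiv:1806.00190.
\bibitem{fk21} E.~A. Feinberg and P.~O. Kasyanov. MDPs with setwise continuous transition probabilities. \emph{Oper. Res. Lett.}, 49:734--740, 2021.
\bibitem{fkz12} E.~A. Feinberg, P.~O. Kasyanov and N.~V. Zadoianchuk. Average cost Markov decision processes with weakly continuous transition probabilities. \emph{Math. Oper. Res.}, 37:591--607, 2012.
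\bibitem{jn11} A.~Ja\'skiewicz and A.~S. Nowak. Discounted dynamic programming with unbounded returns: application to economic models. \emph{J. Math. Anal. Appl.}, 378:450--462, 2011.
\bibitem{krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.
\bibitem{mc91} S.~P. Meyn and P.~E. Caines. Asymptotic behavior of stochastic systems possessing Markovian realizations. \emph{SIAM J. Control Optim.}, 29:535--561, 1991.
\bibitem{ms08} R.~Munos and C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{J. Mach. Learn. Res.}, 9:815--857, 2008.
\bibitem{schal75} M.~Sch\"al. On dynamic programming: compactness of the space of policies. \emph{Stochastic Process. Appl.}, 3:345--364, 1975.
\bibitem{simons72} S.~Simons. A convergence theorem with boundary. \emph{Pacific J. Math.}, 40:703--708, 1972.
\bibitem{stein76} E.~M. Stein. Maximal functions: spherical means. \emph{Proc. Nat. Acad. Sci. U.S.A.}, 73:2174--2175, 1976.
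\bibitem{wm72} W.~M. Wonham and A.~S. Morse. Feedback invariants of linear multivariable systems. \emph{Automatica}, 8:93--100, 1972.
\end{thebibliography}

\end{document}
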